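\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\allowdisplaybreaks

\begin{document}
\title{Compound Secure Groupcast: The Optimal Tradeoff for Key Storage at Least $N/2$ and New Bounds at Minimum Storage}
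\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compound secure groupcast, keys are placed at $K$ receivers so that one broadcast can later deliver a message to any $N$ of them, $2\le N\le K-1$, while each of the other $M=K-N$ receivers, acting alone, learns nothing. We study the tradeoff between key storage $\alpha$ and broadcast bandwidth $\beta$, both measured per message bit.

We obtain three groups of results. First, for all $N$ and $K$, we determine the optimal tradeoff whenever $\alpha\ge N/2$. It is $\beta=1+(N-\alpha)^+/\binom N2$. Second, for $N=K-1$ we determine the whole region achievable by linear schemes. For $(N,K)=(3,4)$ this is also the region of arbitrary schemes. Third, at minimum storage $\alpha=1$, we show that $\beta=M+1$ is optimal whenever $N>\binom{M+1}{2}$, and that for $M\ge2$ the bandwidth $N-\frac{(N-1)(N-2)}{K+\max(N,M)-2}$ is achievable. Among linear schemes with $\alpha=1$, we determine the minimum bandwidth within a factor $4/3$ for all $N$ and $K$, and exactly for $N\ge 2M$ and for $(N,K)=(3,5)$, where it is $8/3$.
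\end{abstract}

\section{Introduction}
The compound secure groupcast problem of Sun \cite{Sun} asks how to distribute keys before it is known who will be entitled to a message. Each of $K$ receivers stores a key. Afterwards $N$ receivers are declared qualified, and the transmitter sends one signal that everybody hears. Every qualified receiver must decode the message, and none of the other $M=K-N$ receivers may learn anything about it. A scheme has two costs: the key size per message bit, $\alpha$, and the signal size per message bit, $\beta$. Both are at least $1$.

The following is proved in \cite{Sun}. At $\beta=1$ the least storage is $\alpha=N$. For $N=2$ the tradeoff is $\alpha+\beta\ge3$. At $\alpha=1$ the bandwidth $\min(N,M+1)$ is achievable, and it is optimal if $N=2$ or $M=1$. For $(N,K)=(3,5)$ and $\alpha=1$, the least bandwidth lies in $[2.5,2.9]$. Two questions are left open there: the tradeoff for $N\ge3$, and the point $\alpha=1$ for $N\ge 3$, $M\ge2$. Our results concern both. Throughout, $2\le N\le K-1$.

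\begin{itemize}
\item For all $N,K$, every scheme satisfies $\alpha+\binom N2(\beta-1)\ge N$, and this bound is attained on the whole range $N/2\le\alpha\le N$ (Theorem \ref{thm:half}). The result of \cite{Sun} for $\beta=1$ is one endpoint of this statement, and its result for $N=2$ is a special case.

\item One family of schemes, built from exterior powers, interpolates between the two endpoint tuples of \cite{Sun} (Theorem \ref{thm:ext}). For $N=K-1$ it gives the entire region of linear schemes. For $(N,K)=(3,4)$ it gives the entire capacity region (Theorem \ref{thm:one}).

\item At $\alpha=1$, the bandwidth $M+1$ is optimal among all schemes whenever $N>\binom{M+1}2$ (Theorem \ref{thm:a1con}). This settles $N=K-2$ for all $K\ge6$, and all but finitely many $N$ for every fixed $M$.

\item At $\alpha=1$, a new scheme beats $\min(N,M+1)$ whenever $N\ge3$ and $(N-M)(N-1)<M^2$ (Theorem \ref{thm:a1ach}). For $K=2N$ it lowers the bandwidth from $N$ to about $2N/3$, while linear schemes need at least $(1-1/e)N$. For $(N,K)=(3,5)$ it achieves $8/3$, which is optimal among linear schemes (Theorem \ref{thm:a1lin}).
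\end{itemize}

We do not determine the capacity region in full. In particular, the converse of Theorem \ref{thm:a1lin}, and that of Theorem \ref{thm:one} on its middle segments, are proved for linear schemes only.

{\it Notation: $[a:b]=\{a,\dots,b\}$ and $x^+=\max(x,0)$. We set $\binom ab=0$ for all integers $a<b$. For a set $\cS$ of receivers, $Z_\cS=(Z_k)_{k\in\cS}$ and $\cS^c=[1:K]\setminus\cS$. Sans serif letters denote vector spaces, and $\Lambda^t\sH$ is the $t$-th exterior power of $\sH$.}

\section{Problem Statement}
We use the model of \cite{Sun}. The keys $Z=(Z_1,\dots,Z_K)$ may have any joint distribution, and each has $L_Z$ symbols from a finite field $\F$ chosen by the designer. The message $W$ is uniform on $\F^{L_W}$ and independent of $Z$. For each $\cQ\subset[1:K]$ with $|\cQ|=N$, the transmitter forms a signal $X_\cQ$ of $L_X$ symbols from $W$, $Z$ and possibly private randomness. We require
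\begin{align}
\mbox{[Correctness]}\quad & H(W|X_\cQ,Z_q)=0,\quad \forall q\in\cQ, \label{corr}\\
\mbox{[Security]}\quad & I(W;X_\cQ,Z_e)=0,\quad \forall e\in\cQ^c. \label{sec}
\end{align}
Such a scheme achieves every tuple $(\alpha,\beta)$ with $\alpha\ge L_Z/L_W$ and $\beta\ge L_X/L_W$. The capacity region $\cC$ is the closure of the set of achievable tuples.

A scheme is {\em linear} if there is a uniform vector $s$ over $\F$, independent of $W$, such that each $Z_k$ is a linear function of $s$ and each $X_\cQ$ is a linear function of $(s,W)$. The field and all lengths are unrestricted. Let $\cC_\lin\subseteq\cC$ be the closure of the set of tuples achieved by linear schemes, and put
\[
\beta^*=\min\{\beta:(1,\beta)\in\cC\},\qquad \beta^*_\lin=\min\{\beta:(1,\beta)\in\cC_\lin\}.
\]
Then $\beta^*\le\beta^*_\lin$. Because of the closures, a converse for either quantity must also cover schemes whose storage merely tends to $1$.

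All our general schemes exist over every field with $p\ge K$. They can therefore be concatenated, which gives all convex combinations of their tuples.

\section{Results}
\subsection{The Tradeoff between Key Storage and Broadcast Bandwidth}
We begin with a family of achievable tuples.

\begin{theorem}\label{thm:ext}
{\normalfont[Exterior Power Schemes]} For every $t\in[1:N]$, a linear scheme achieves
\[
\alpha_t=\frac{N}{N-t+1},\qquad \beta_t=\frac{\binom Nt-\binom{N-M-1}{t}}{\binom{N-1}{t-1}}.
\]
\end{theorem}

The cases $t=1$ and $t=N$ give the tuples $(1,\min(N,M+1))$ and $(N,1)$ of \cite{Sun}. For $t\ge N-M$ we have $\beta_t=N/t$, which is the bandwidth of Blundo, Frota Mattos and Stinson \cite{BFS,BFS2} at the same storage. For $t<N-M$ the bandwidth is strictly smaller than theirs.

The proof is in Section \ref{sec:ext}. Each receiver is assigned a vector, and its key is indexed by the $t$-fold wedge products that contain this vector. We then impose relations among the products. These shorten the broadcast but are too few to help any single eavesdropper.

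\begin{example}
Let $N=4$, $K=5$, $t=2$. There is one key symbol for each of the ten pairs of receivers, and these symbols satisfy three linear relations. A receiver stores the four symbols whose pair contains it. The six symbols belonging to pairs of qualified receivers satisfy one relation, so a broadcast of five symbols suffices. It carries three message symbols, and $(\alpha,\beta)=(4/3,5/3)$. At this storage, mixing the previously known tuples $(1,2)$ and $(2,4/3)$ gives $\beta=16/9$.
\end{example}

The segment between $t=N-1$ and $t=N$ is optimal for all parameters.

\begin{theorem}\label{thm:half}
{\normalfont[Optimal Tradeoff for $\alpha\ge N/2$]} Every $(\alpha,\beta)\in\cC$ satisfies $\beta\ge1$ and
\begin{equation}
\alpha+\binom n2(\beta-1)\ge n,\qquad \forall n\in[1:N]. \label{half}
\end{equation}
Consequently, for every $\alpha\ge N/2$,
\[
\min\{\beta:(\alpha,\beta)\in\cC\}=1+\frac{(N-\alpha)^+}{\binom N2}.
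\]
\end{theorem}

The proof is in Section \ref{sec:half}. We let one receiver decode $n$ independent messages, sent to $n$ different qualified sets. Each message uses up one unit of its key, less an overlap of at most $\beta-1$ with each earlier transmission.

With a single eavesdropper, all tuples of Theorem \ref{thm:ext} are optimal among linear schemes.

\begin{theorem}\label{thm:one}
{\normalfont[The Region for $N=K-1$]} Let $N=K-1$. Then $\cC_\lin$ is the set of $(\alpha,\beta)$ with $\alpha\ge1$, $\beta\ge1$ and
\begin{equation}
\binom{r+1}2\alpha+\binom N2(\beta-1)\ge rN,\qquad\forall r\in[1:N-1]. \label{one}
\end{equation}
Its extreme points are $\big(\frac Nj,\,1+\frac{j-1}{N-1}\big)$, $j\in[1:N]$. The regions $\cC$ and $\cC_\lin$ agree on $\alpha\le N/(N-1)$ and on $\alpha\ge N/2$. In particular, for $(N,K)=(3,4)$,
\[
\cC=\{(\alpha,\beta):\alpha\ge1,\ \beta\ge1,\ \alpha+\beta\ge3,\ \alpha+3\beta\ge6\}.
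\]
\end{theorem}

The proof is in Section \ref{sec:one}. Its converse reduces the problem to a rank inequality known from exact-repair storage codes \cite{PK}.

\subsection{Broadcast Bandwidth at Minimum Key Storage}
Our first result for $\alpha=1$ applies to all schemes.

\begin{theorem}\label{thm:a1con}
{\normalfont[Converse at $\alpha=1$]} If $N>\binom{M+1}2$, then $\beta^*=M+1$. Otherwise,
\[
\beta^*\ge\frac{r+1}2+\frac{N-1}r\ge\sqrt{2(N-1)}+\frac12,
\]
where $r$ is the least positive integer with $\binom{r+1}2\ge N-1$.
\end{theorem}

The proof is in Section \ref{sec:a1con}. If the qualified keys have small joint entropy, then the broadcast nearly reveals each eavesdropper's key. Several eavesdroppers together then know little more than one of them. This forces their keys to be nearly independent of a qualified key, so the joint entropy cannot be small after all.

When $N$ is smaller relative to $M$, the bandwidth $\min(N,M+1)$ can be reduced.

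\begin{theorem}\label{thm:a1ach}
{\normalfont[A Scheme at $\alpha=1$]} If $M\ge2$, a linear scheme achieves $\alpha=1$ and
\begin{equation}
\beta=N-\frac{(N-1)(N-2)}{K+\max(N,M)-2}. \label{a1ach}
\end{equation}
This is less than $\min(N,M+1)$ exactly when $N\ge3$ and $(N-M)(N-1)<M^2$.
\end{theorem}

The proof is in Section \ref{sec:a1ach}. We place symbols on the edges of the complete graph on the receivers, and each receiver stores only differences of its own edge symbols. Local parity checks then shrink the keys further. The smallest case needs no such checks.

\begin{example}
Let $N=3$, $K=5$. Take ten i.i.d.\ uniform symbols $s_{ij}=s_{ji}$ from any finite field, one for each pair $i\ne j$. Receiver $k$ stores the differences among its four symbols $s_{kj}$, so $L_Z=3$. To send $W=(W_1,W_2,W_3)$ to $\cQ=\{1,2,3\}$, set
\[
c_{q4}=0,\quad c_{q5}=W_1\ \ (q\in\cQ),\qquad c_{12}=W_2,\quad c_{13}=W_3,\quad c_{23}=W_2+W_3.
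\]
Broadcast the differences among the nine values $s_{ij}+c_{ij}$, so $L_X=8$. A qualified receiver obtains the differences among its four values $c_{qj}$, and these determine $W$.

For security, replace $s_{ij}$ by $s_{ij}+c_{ij}$ on the nine edges. This turns the signal into the one for $W=0$. It leaves the key of Receiver $4$ unchanged. If we also add $W_1$ to $s_{45}$, it instead leaves the key of Receiver $5$ unchanged. So neither learns anything. The other qualified sets are symmetric, and $(\alpha,\beta)=(1,8/3)$.
\end{example}

For linear schemes, we have a converse that comes close to these constructions for all parameters. For $M=1$, Theorem \ref{thm:a1con} already gives $\beta^*=\beta^*_\lin=2$.

\begin{theorem}\label{thm:a1lin}
{\normalfont[Linear Converse at $\alpha=1$]} If $M\ge2$, then
\begin{equation}
\beta^*_\lin\ge
\begin{cases}
M+1-M\,(1-1/M)^{N-1}, & N\le M,\\
M+1-(2M-N)^+(1-1/M)^{M-1}, & N> M.
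\end{cases}\label{a1lin}
\end{equation}
In particular, $\beta^*_\lin=M+1$ for $N\ge2M$. The smaller of $M+1$ and \eqref{a1ach} is at most $\frac43\beta^*_\lin$. Moreover, $\beta^*_\lin=8/3$ for $(N,K)=(3,5)$.
\end{theorem}

The proof is in Section \ref{sec:a1lin}. For $K=2N\to\infty$, the ratio of \eqref{a1ach} to \eqref{a1lin} tends to $\frac{2/3}{1-1/e}<1.06$. For fixed $N\ge3$ and $K\to\infty$, the two bounds give $N-\beta^*_\lin=(1+o(1))\binom{N-1}2/K$.

\section{Related Work}
The closest work is \cite{Sun}, which builds on the secure groupcast model of \cite{SunSG}. Our proof of Theorem \ref{thm:half} uses the same qualified sets as its converse for $\beta=1$. Theorem \ref{thm:a1con} contains its bound $2.5$ for $(N,K)=(3,5)$. Theorem \ref{thm:a1ach} follows its observation that correlating the keys of three receivers can save bandwidth.

In cryptography the problem is known as one-time broadcast encryption \cite{FN,BC,BFS}, here with coalitions of size one. At $\beta=1$ it is tied to key predistribution \cite{Blom,MI,KYDB}. The tuples $(N/(N-t+1),N/t)$ are due to \cite{BFS,BFS2}, so the new part of Theorem \ref{thm:half} is the converse. As noted in \cite{Sun}, the case $n=2$ of \eqref{half} is stated in \cite{BFS}. Ways of combining schemes to obtain intermediate bandwidths are studied in \cite{PGM,WS}. Linear schemes were treated systematically in \cite{PGMM}, and Lemma \ref{lem:lin} below is a standard description of this kind.

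Several of our tools come from elsewhere. The rank inequality in Section \ref{sec:one}, and its proof by repeated intersections, are due to Prakash and Krishnan \cite{PK}; see also \cite{EMT,Duursma}. Tian \cite{Tian} recently extended the resulting tradeoff for storage codes to nonlinear codes. We do not know whether \eqref{one} extends in the same way. Exterior powers underlie determinant codes \cite{EM}, and for $t=2$ our quotient space is of the kind used in Kalai's hyperconnectivity \cite{Kalai}. Symbols on edges with parity checks at vertices are the idea behind Tanner codes \cite{Tanner}.

\section{Proofs}
In the entropy arguments, all entropies are divided by $L_W$. Thus $H(W)=1$, $H(Z_k)\le\alpha$ and $H(X_\cQ)\le\beta$. For linear schemes we use the following description.

\begin{lemma}\label{lem:lin}
A linear scheme with lengths $(L_W,L_Z,L_X)$ exists over $\F$ if and only if there are subspaces $\sZ_k$, $\sU_\cQ$ of a finite dimensional space $\sV$ and linear maps $\phi_\cQ:\sU_\cQ\to\F^{L_W}$ such that $\dim\sZ_k\le L_Z$, $\dim\sU_\cQ\le L_X$ and
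\begin{equation}
\phi_\cQ(\sU_\cQ\cap\sZ_q)=\F^{L_W}\ \ (q\in\cQ),\qquad \phi_\cQ(\sU_\cQ\cap\sZ_e)=0\ \ (e\in\cQ^c). \label{sub}
\end{equation}
\end{lemma}

{\it Proof:} Given the subspaces, let $s$ be a uniform linear functional on $\sV$, and let $Z_k$ be its restriction to $\sZ_k$. Broadcast $s(u)+\langle\phi_\cQ(u),W\rangle$ for $u$ in a basis of $\sU_\cQ$. The first condition in \eqref{sub} gives correctness. By the second, for each $w$ the functional $u\mapsto\langle\phi_\cQ(u),w\rangle$ extends to a functional on $\sV$ that vanishes on $\sZ_e$. Shifting $s$ by this extension shows that $(X_\cQ,Z_e)$ has the same law given $W=w$ as given $W=0$.

Conversely, take a linear scheme. Let $\sV$ be the space of linear forms in $s$, and let $\sZ_k$ be the span of the symbols of $Z_k$. By security, the span of the symbols of $X_\cQ$ contains no nonzero form in $W$ alone. It therefore equals $\{u(s)+\langle\phi_\cQ(u),W\rangle:u\in\sU_\cQ\}$ for some subspace $\sU_\cQ$ and linear map $\phi_\cQ$. Since $(s,W)$ is uniform, a form in $W$ is determined by $(X_\cQ,Z_k)$ exactly when it lies in the span of their symbols. These are the forms with coefficient vector in $\phi_\cQ(\sU_\cQ\cap\sZ_k)$, and \eqref{sub} follows. \hfill\QED

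\medskip
In both constructions below, $p\ge K$ and $a_1,\dots,a_K$ are distinct elements of $\F$.

\subsection{Proof of Theorem \ref{thm:ext}: Exterior Power Schemes}\label{sec:ext}
Let $\sH=\F^{N+1}$ and $v_k=(1,a_k,\dots,a_k^N)$. Any $N+1$ of the $v_k$ form a basis of $\sH$. If $N\le M$, put $\sG=0$. If $N>M$, let $\sG$ consist of the vectors whose first $M+1$ coordinates vanish. In that case any $M+1$ of the $v_k$ form a basis of $\sH/\sG$. Write $\sH_\cQ$ for the span of the $v_q$, $q\in\cQ$. Define
\[
\sV=\Lambda^t\sH/\Lambda^t\sG,\qquad \sZ_k=\mbox{image of } v_k\wedge\Lambda^{t-1}\sH,\qquad \sU_\cQ=\mbox{image of }\Lambda^t\sH_\cQ.
\]
Then $\dim\sZ_k\le\binom N{t-1}$. We have $\Lambda^t\sH_\cQ\cap\Lambda^t\sG=\Lambda^t(\sH_\cQ\cap\sG)$, and $\dim(\sH_\cQ\cap\sG)=N-M-1$ if $N>M$. Hence in both cases
\[
\dim\sU_\cQ=\binom Nt-\binom{N-M-1}t.
\]

Fix $\cQ$. We choose a hyperplane $\sB$ of $\sH_\cQ$ that contains no $v_q$, $q\in\cQ$. If $N\le M$, any such hyperplane will do, and one exists because the $v_q$ are independent. If $N>M$, the space $\sG+\mathrm{span}\{v_e:e\in\cQ^c\}$ is a hyperplane of $\sH$ containing no $v_q$, and we let $\sB$ be its intersection with $\sH_\cQ$. In both cases $\sH_\cQ\cap\sG\subseteq\sB$. So the quotient map $\Lambda^t\sH_\cQ\to\Lambda^t\sH_\cQ/\Lambda^t\sB$ induces a map $\phi_\cQ$ on $\sU_\cQ$. Its target has dimension $L_W=\binom{N-1}{t-1}$.

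For correctness, let $q\in\cQ$. Since $v_q\notin\sB$, we have $\Lambda^t\sH_\cQ=\Lambda^t\sB\oplus(v_q\wedge\Lambda^{t-1}\sB)$. Thus $\phi_\cQ$ maps $\sU_\cQ\cap\sZ_q$ onto its target.

For security, let $e\in\cQ^c$. An element of $\sU_\cQ\cap\sZ_e$ is represented by some $x\in\Lambda^t\sH_\cQ$ with $x=v_e\wedge y+\gamma$ and $\gamma\in\Lambda^t\sG$. Let $\pi:\sH\to\sH_\cQ$ be the projection along $v_e$. Applying $\Lambda^t\pi$ gives $x=(\Lambda^t\pi)\gamma\in\Lambda^t\pi(\sG)$. Now $\pi(\sG)\subseteq\sH_\cQ\cap(\sG+\F v_e)\subseteq\sB$. So $x\in\Lambda^t\sB$, and $\phi_\cQ$ sends its image to zero.

Lemma \ref{lem:lin} applies, and dividing the dimensions by $L_W$ gives $(\alpha_t,\beta_t)$. \hfill\QED

\subsection{Proof of Theorem \ref{thm:half}: The Tradeoff for $\alpha\ge N/2$}\label{sec:half}
For $i\in[1:N]$ let $\cQ_i=[1:N+1]\setminus\{i\}$. Draw the keys $Z$ once. For each $i$, run the encoder for $\cQ_i$ with a fresh message $W_i$ and fresh private randomness, and call its output $X_i$. The pairs $T_i=(W_i,X_i)$ are conditionally independent given $Z$, and each obeys \eqref{corr} and \eqref{sec}. Write $T_{<i}=(T_1,\dots,T_{i-1})$.

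Let $i\ne j$, so that $i\in\cQ_j$. Then
\begin{align*}
I(T_j;Z)&=I(X_j;Z|W_j)\le\beta,\\
I(T_j;Z_i)&\ge I(W_j;Z_i|X_j)\overset{\eqref{corr}}{=}H(W_j|X_j)\overset{\eqref{sec}}{=}1.
\end{align*}
This gives $\beta\ge1$ and $I(T_j;Z|Z_i)\le\beta-1$. Using conditional independence given $Z$ in the second and third steps,
\begin{equation}
I(W_i;T_{<i}|X_i,Z_i)\le I(T_i;T_{<i}|Z_i)\le I(Z;T_{<i}|Z_i)\le\sum_{j<i}I(Z;T_j|Z_i)\le(i-1)(\beta-1). \label{overlap}
\end{equation}
Receiver $N+1$ belongs to every $\cQ_i$, while Receiver $i$ does not belong to $\cQ_i$. Therefore
\begin{align*}
\alpha\ge I(Z_{N+1};T_1,\dots,T_n)&\ge\sum_{i=1}^n I(Z_{N+1};W_i|X_i,T_{<i})\\
&\overset{\eqref{corr}}{=}\sum_{i=1}^nH(W_i|X_i,T_{<i})\ \ge\ \sum_{i=1}^nH(W_i|X_i,Z_i,T_{<i})\\
&\overset{\eqref{sec}}{=}\sum_{i=1}^n\big(1-I(W_i;T_{<i}|X_i,Z_i)\big)\ \overset{\eqref{overlap}}{\ge}\ n-\binom n2(\beta-1).
\end{align*}
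This proves \eqref{half}, which passes to the closure.

Theorem \ref{thm:ext} with $t=N-1$ and $t=N$ gives the tuples $(N/2,N/(N-1))$ and $(N,1)$. Both meet \eqref{half} with equality for $n=N$. Hence so does the segment between them, and $\beta=1$ is achievable for all $\alpha\ge N$. \hfill\QED

\subsection{Proof of Theorem \ref{thm:one}: The Region for $N=K-1$}\label{sec:one}
\subsubsection{Achievability}
For $M=1$, Pascal's rule gives $\binom Nt-\binom{N-2}t=\binom{N-1}{t-1}+\binom{N-2}{t-1}$. So $\beta_t=1+\frac{N-t}{N-1}$. With $j=N-t+1$, the tuples of Theorem \ref{thm:ext} are the stated extreme points. The $r$-th inequality in \eqref{one} is tight at $j=r$ and at $j=r+1$, and the slopes of these lines are strictly monotone in $r$. Hence the whole stated region lies in $\cC_\lin$.

\subsubsection{Converse}
Take a linear scheme in the form of Lemma \ref{lem:lin}, and let $\cQ_i$ be as in Section \ref{sec:half}. For $i\in[1:N]$, choose $\sY_i\subseteq\sU_{\cQ_i}\cap\sZ_{N+1}$ of dimension $L_W$ on which $\phi_{\cQ_i}$ is bijective. Let $\pi_k:\sV\to\sV/\sZ_k$ be the quotient map. By \eqref{sub}, $\pi_k$ is injective on $\sY_k$, and for $j\ne k$,
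\begin{equation}
\dim\pi_k\sY_j\le\dim\sU_{\cQ_j}-\dim(\sU_{\cQ_j}\cap\sZ_k)\le L_X-L_W. \label{off}
\end{equation}

We now apply the argument of \cite{PK}. With all receiver indices in $[1:N]$, define
\[
\sY_i^{1}=\sY_i,\quad \sY_i^{m+1}=\sY_i^m\cap\sum_{j<i}\sY_j^m,\quad D_m=\sum_i\dim\sY_i^m,\quad O_m=\sum_k\sum_{j<k}\dim\pi_k\sY_j^m.
\]
Then $D_m-D_{m+1}=\dim\sum_i\sY_i^m\le L_Z$, since all these spaces lie in $\sZ_{N+1}$. So $D_{m+1}\ge NL_W-mL_Z$. For each $k$,
\begin{align*}
\sum_{j<k}\dim\pi_k\sY_j^m&=\dim\sum_{j<k}\pi_k\sY_j^m+\sum_{j<k}\dim\Big(\pi_k\sY_j^m\cap\sum_{l<j}\pi_k\sY_l^m\Big)\\
&\ge\dim\pi_k\sY_k^{m+1}+\sum_{j<k}\dim\pi_k\sY_j^{m+1}.
\end{align*}
Summing over $k$ and using the injectivity of $\pi_k$ on $\sY_k$ gives $O_m\ge D_{m+1}+O_{m+1}$. Together with \eqref{off},
\[
\binom N2(L_X-L_W)\ge O_1\ge\sum_{m=1}^rD_{m+1}\ge rNL_W-\binom{r+1}2L_Z,
\]
which is \eqref{one}. The bounds $\alpha\ge1$ and $\beta\ge1$ are part of Theorem \ref{thm:half}.

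Finally, the cases $r=1$ and $r=N-1$ of \eqref{one} are equivalent to the cases $n=N$ and $n=2$ of \eqref{half}. They therefore hold for all schemes. They describe the boundary on $N/2\le\alpha\le N$ and on $1\le\alpha\le N/(N-1)$, respectively. For $N=3$ these two intervals meet. \hfill\QED

\subsection{Proof of Theorem \ref{thm:a1con}: Converse at $\alpha=1$}\label{sec:a1con}
Consider any scheme achieving $(1+\epsilon,\beta)$. Let $f(n)$ be the average of $H(Z_\cS)$ over all sets of size $n$, and put $\delta_n=f(n)-f(n-1)$. Since conditioning reduces entropy, $\delta_n$ is nonincreasing. Let $h\ge0$ be the average of $H(Z_e|X_\cQ)$ over all $\cQ$ and $e\in\cQ^c$.

For $q\in\cQ$, conditions \eqref{corr} and \eqref{sec} give $I(Z_q;W|X_\cQ)=1$. Hence $f(1)\ge1$ and $H(Z_q|X_\cQ,W)\le\epsilon$, so that $H(Z_\cQ|X_\cQ,W)\le N\epsilon$. This has two consequences:
\begin{align*}
\beta&\ge I(X_\cQ;Z_\cQ|W)\ge H(Z_\cQ)-N\epsilon,\\
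H(Z_e|X_\cQ)&\overset{\eqref{sec}}{=}H(Z_e|X_\cQ,W)\le H(Z_e|Z_\cQ)+N\epsilon.
\end{align*}
After averaging, they give
\begin{equation}
\beta\ge f(N)-N\epsilon,\qquad \delta_{i+1}\ge\delta_{N+1}\ge h-N\epsilon\quad(1\le i\le N). \label{low1}
\end{equation}
Next take $q\in\cQ$ and $\cT=\{e_1,\dots,e_i\}\subseteq\cQ^c$. Then
\[
H(Z_q|Z_\cT)\overset{\eqref{corr}}{\ge}H(W|X_\cQ,Z_\cT)\ge H(W|X_\cQ,Z_{e_1})-\sum_{l=2}^iH(Z_{e_l}|X_\cQ).
\]
The first term on the right is $1$ by \eqref{sec}. Averaging over all labelings of the receivers,
\begin{equation}
\delta_{i+1}\ge1-(i-1)h\qquad(1\le i\le M). \label{low2}
\end{equation}

Let $1\le r\le\min(M,N-1)$ and $\theta\in[0,1]$. In $f(N)=f(1)+\sum_{i=1}^{N-1}\delta_{i+1}$, bound the terms with $i<r$ by \eqref{low2} and those with $i>r$ by \eqref{low1}. For $i=r$, mix the two bounds with weights $\theta$ and $1-\theta$. The result is
\begin{equation}
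\beta\ge r+\theta+\Big(N-1-\binom r2-\theta r\Big)h-N^2\epsilon. \label{low3}
\end{equation}

If $N>\binom{M+1}2$, take $r=M$ and $\theta=1$. The coefficient of $h$ is nonnegative, so $\beta\ge M+1-N^2\epsilon$. Theorem \ref{thm:ext} with $t=1$ achieves $(1,M+1)$.

Otherwise take $r$ as in the theorem. Then $r\le\min(M,N-1)$, and $\theta=\big(N-1-\binom r2\big)/r$ lies in $[0,1]$. The coefficient of $h$ in \eqref{low3} vanishes, and $r+\theta=\frac{r+1}2+\frac{N-1}r$. The AM--GM inequality gives the square root bound. In both cases, let $\epsilon\to0$. \hfill\QED

\subsection{Proof of Theorem \ref{thm:a1ach}: The Scheme at $\alpha=1$}\label{sec:a1ach}
Put $\tau=\min(N,M)-2\ge0$. A {\em labeling} assigns a vector of $\F^2$ to each edge of the complete graph on $[1:K]$. Let $\sS_k$ be the space of labelings that are supported on the edges at $k$ and whose labels sum to zero. Define $\sS_\cQ$ in the same way, using the edges that meet $\cQ$. Then
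\[
\dim\sS_k=2(K-2),\qquad \dim\sS_\cQ=2\Big(N(K-1)-\binom N2-1\Big)=2N(K-2)-(N-1)(N-2).
\]

For each $k$ and each polynomial $g$ of degree less than $\tau$, consider the labeling that gives edge $\{k,j\}$ the label
\[
\frac{g(a_j)}{\prod_{l\ne k,j}(a_j-a_l)}\,(1,a_k)
\]
and vanishes on the edges not at $k$. These labelings form a space $\sD_k$ of dimension $\tau$. By Lagrange interpolation at the $K-1$ points $a_j$, $j\ne k$, the scalar factors sum to the coefficient of $x^{K-2}$ in $g$, which is zero. Hence $\sD_k\subseteq\sS_k$.

\begin{lemma}\label{lem:local}
Let $d_k\in\sD_k$ for $k\in[1:K]$, and let $\cS$ contain at least $\tau+1$ receivers. If $\sum_kd_k$ vanishes on all edges inside $\cS$, then $d_k=0$ for all $k\in\cS$.
\end{lemma}

{\it Proof:} On an edge $\{i,j\}\subseteq\cS$ only $d_i$ and $d_j$ contribute. Their labels are multiples of the independent vectors $(1,a_i)$ and $(1,a_j)$, so both vanish. The polynomial of $d_i$ thus has at least $\tau$ roots, and it is zero. \hfill\QED

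\medskip
In particular the sum $\sD=\sum_k\sD_k$ is direct. Let $\sV$ be the space of all labelings modulo $\sD$. Let $\sZ_k$ and $\sU_\cQ$ be the images of $\sS_k$ and $\sS_\cQ$ in $\sV$. Lemma \ref{lem:local}, applied to all receivers other than $k$, shows that $\sS_k\cap\sD=\sD_k$. Therefore
\[
\dim\sZ_k=L:=2(K-2)-\tau=K+\max(N,M)-2.
\]
Since $\sS_\cQ$ contains $\bigoplus_{q\in\cQ}\sD_q$, we also have $\dim\sU_\cQ\le NL-(N-1)(N-2)$. Note that $\sZ_q\subseteq\sU_\cQ$ for $q\in\cQ$.

Fix $\cQ$. For $e\in\cQ^c$, let $\sT_e=\sS_e\cap\sS_\cQ$. This is the space of zero-sum labelings of the edges from $e$ to $\cQ$. Let $\sR\subseteq\sU_\cQ$ be the image of $\sum_{e\in\cQ^c}\sT_e$.

First, $\sU_\cQ\cap\sZ_e\subseteq\sR$ for every $e\in\cQ^c$. Indeed, suppose $x=y+\sum_kd_k$ with $x\in\sS_e$, $y\in\sS_\cQ$ and $d_k\in\sD_k$. Both $x$ and $y$ vanish inside $\cQ^c\setminus\{e\}$, a set of $M-1\ge\tau+1$ receivers. By Lemma \ref{lem:local}, $d_k=0$ on this set. Then $x-d_e=y+\sum_{q\in\cQ}d_q$ lies in $\sS_e\cap\sS_\cQ=\sT_e$.

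Second, $\sR\cap\sZ_q=0$ for every $q\in\cQ$. Suppose $x=\sum_ey_e+\sum_kd_k$ with $x\in\sS_q$, $y_e\in\sT_e$ and $d_k\in\sD_k$. The labelings $x$ and $y_e$ vanish inside $\cQ^c$ and inside $\cQ\setminus\{q\}$. Both sets have at least $\tau+1$ elements, so $d_k=0$ for all $k\ne q$. Hence $\sum_ey_e=x-d_q$ is supported on the edges at $q$. The $y_e$ have disjoint supports, so each $y_e$ is supported on the single edge $\{e,q\}$. Its labels sum to zero, so $y_e=0$. Thus $x=d_q\in\sD$.

Now enlarge $\sR$ to a common complement of the spaces $\sZ_q$, $q\in\cQ$, in $\sU_\cQ$. This can be done one vector at a time. While $\dim\sR+L<\dim\sU_\cQ$, the $N\le p$ proper subspaces $\sR+\sZ_q$ do not cover $\sU_\cQ$, and we add a vector outside all of them. The quotient map $\phi_\cQ:\sU_\cQ\to\sU_\cQ/\sR\cong\F^L$ then satisfies \eqref{sub}. Lemma \ref{lem:lin} gives a scheme with $L_W=L_Z=L$ and $L_X=NL-(N-1)(N-2)$, which proves \eqref{a1ach}.

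The value \eqref{a1ach} is below $N$ exactly when $N\ge3$. For $N>M$, it is below $M+1$ exactly when $(N-M-1)(2N+M-2)<(N-1)(N-2)$. This simplifies to $(N-M)(N-1)<M^2$, a condition that is automatic for $N\le M$. \hfill\QED

\subsection{Proof of Theorem \ref{thm:a1lin}: Linear Converse at $\alpha=1$}\label{sec:a1lin}
Take a linear scheme achieving $(1+\epsilon,\beta)$, with $\epsilon$ small, in the form of Lemma \ref{lem:lin}. We first discard the excess storage. For each $k$ and each $\cQ\ni k$, choose a subspace of $\sU_\cQ\cap\sZ_k$ of dimension $L_W$ on which $\phi_\cQ$ is bijective. It has codimension at most $\epsilon L_W$ in $\sZ_k$. Let $\sA_k$ be the intersection of these $c=\binom{K-1}{N-1}$ subspaces, so $\dim\sA_k\ge(1-c\epsilon)L_W$. Write $\sA_\cS=\sum_{k\in\cS}\sA_k$.

We have $\sA_\cQ\subseteq\sU_\cQ$. The map $\phi_\cQ$ is injective on $\sA_q$ for $q\in\cQ$, and it vanishes on $\sA_e\cap\sA_\cQ$ for $e\in\cQ^c$. Hence
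\begin{equation}
\sA_q\cap\sum_{e\in\cQ^c}(\sA_e\cap\sA_\cQ)=0,\qquad\forall q\in\cQ. \label{star}
\end{equation}
In particular, $\sA_i\cap\sA_j=0$ for $i\ne j$.

In this subsection $f(n)$ is the average of $\dim\sA_\cS$ over all sets of size $n$, scaled so that $f(1)=1$. As before, the increments $\delta_n=f(n)-f(n-1)$ are nonnegative and nonincreasing, and $f(2)=2$. Since $\beta\ge(1-c\epsilon)f(N)$, it suffices to prove the claimed lower bounds for $f(N)$.

\begin{lemma}\label{lem:ind}
Let $1\le n\le N$ and $1\le m\le M$. If $n\le N-1$ or $m\le2$, then
\begin{equation}
1+m(1-\delta_{n+1})\le f(n)+f(m+1)-f(n+m). \label{ind}
\end{equation}
\end{lemma}

{\it Proof:} Take disjoint sets $\cS,\cT$ of sizes $n,m$, and take $q\in\cS$. We claim that the sum of $\sA_q$ and the spaces $\sA_e\cap\sA_\cS$, $e\in\cT$, is direct. Suppose $z+\sum_{e\in\cT}y_e=0$ with $z\in\sA_q$ and $y_e\in\sA_e\cap\sA_\cS$. Applying \eqref{star} to a qualified set that contains $\cS$ and avoids $\cT$ gives $z=0$.

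If $m\le2$, the $y_e$ now vanish because the $\sA_e$ intersect pairwise trivially. If $n\le N-1$, then for each $e\in\cT$ there is a qualified set that contains $\cS\cup\{e\}$ and avoids $\cT\setminus\{e\}$. Applying \eqref{star} to it, with $e$ as the qualified receiver, gives $y_e=0$. This proves the claim.

All summands lie in $\sA_\cS\cap\sA_{\cT\cup\{q\}}$, whose dimension is $\dim\sA_\cS+\dim\sA_{\cT\cup\{q\}}-\dim\sA_{\cS\cup\cT}$. The scaled average dimension of $\sA_e\cap\sA_\cS$ is $1-\delta_{n+1}$. Averaging over $\cS,\cT,q$ gives \eqref{ind}. \hfill\QED

\subsubsection{The General Bound}
Put $g(n)=M+1-f(n)$. For $n\le N-1$, take $m=M$ in \eqref{ind} and use $f(n+M)\ge f(M+1)$. This gives $M\delta_{n+1}\ge g(n)$, that is, $g(n+1)\le(1-1/M)g(n)$. Since $g(1)=M$,
\begin{equation}
g(n)\le M(1-1/M)^{n-1}\qquad(1\le n\le N). \label{geo}
\end{equation}
This proves the first case of \eqref{a1lin}.

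Now let $N>M$. Take $n=N-1$ and $m=M$ in \eqref{ind}, and use $f(N-1+M)\ge f(N)$. This gives $(M-1)\delta_N\ge g(M+1)$. Since the increments are nonincreasing,
\[
g(N)\le g(M+1)-(N-M-1)\delta_N.
\]
If $N\ge2M$, the right side is at most $0$. Otherwise it is at most $g(M+1)\frac{2M-N}{M-1}$, and by \eqref{geo} this is at most $(2M-N)(1-1/M)^{M-1}$. This proves the second case of \eqref{a1lin}.

\subsubsection{The Factor $4/3$}
Let $N\le M$ and $y=\frac{N-2}{2M}<\frac12$. Then \eqref{a1ach} equals $1+\frac{N-1}{1+y}$. By Bernoulli's inequality, the bound \eqref{a1lin} equals
\[
1+\sum_{i=0}^{N-2}(1-1/M)^i\ge1+(N-1)(1-y).
\]
The ratio of the two is at most $1/(1-y^2)\le4/3$.

Let $M<N<2M$. Since $(1-1/M)^{M-1}\le1/2$, the bound \eqref{a1lin} is at least $1+N/2$. On the other hand, \eqref{a1ach} equals
\[
1+\frac{(N-1)(N+M)}{2N+M-2}\le1+\frac{N(N+M)}{2N+M}\le1+\frac{2N}3.
\]
The ratio is again at most $4/3$. For $N\ge2M$, the bound \eqref{a1lin} equals $M+1$, which Theorem \ref{thm:ext} achieves.

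\subsubsection{The Case $N=3$, $K=5$}
With $(n,m)=(2,2)$, inequality \eqref{ind} reads $3-2\delta_3\le2-\delta_4$. So $\delta_4\le2\delta_3-1$. With $(n,m)=(3,2)$ it gives
\[
3-2\delta_4\le2f(3)-f(5)\le2f(3)-f(4)=2+\delta_3-\delta_4.
\]
So $\delta_3+\delta_4\ge1$. Together these give $\delta_3\ge2/3$, and $f(3)=2+\delta_3\ge8/3$. Theorem \ref{thm:a1ach} achieves this value. \hfill\QED

\section{Conclusion}
The optimal tradeoff of compound secure groupcast is now known for all $N$ and $K$ when $\alpha\ge N/2$, and at $\alpha=1$ when $N>\binom{K-N+1}2$. For linear schemes, the whole region is known when $N=K-1$, and the bandwidth at $\alpha=1$ is known within a factor $4/3$ for all parameters.

The main remaining question is whether nonlinear schemes help. For $K=2N$ and $\alpha=1$, linear schemes need bandwidth of order $N$, while our converse for arbitrary schemes is only of order $\sqrt N$. For $(N,K)=(3,5)$ we know $5/2\le\beta^*\le\beta^*_\lin=8/3$. For $(N,K)=(4,5)$, the segment between $(4/3,5/3)$ and $(2,4/3)$ is proved optimal only among linear schemes.

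\end{document}
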